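# Nonvanishing variance of the information processing capacity for polynomial targets in tanh reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

The information processing capacity (IPC) of a reservoir is measured on data of finite length $T$ and therefore fluctuates. Saito observed that the $1/T$ term of its variance vanishes when the true IPC $C_0$ is $0$, proposed to detect zero capacities in this way, and left the converse open. We prove the converse for nonconstant polynomial targets and analytic reservoirs that receive their input through tanh, logistic or trigonometric functions. We assume a scalar i.i.d. input with a density and a stationary ergodic state, both with finite moments. No condition on the weights, no echo state property and no mixing rate is needed. Under the echo state property, two such reservoirs whose IPCs fluctuate identically to leading order have the same trained output. Under exponentially fading memory, the variance is of order $C_0/T+1/T^2$, uniformly on each finite-dimensional space of zero-mean polynomial targets. In contrast, the converse fails for every stable, non-nilpotent linear reservoir with centered bounded input whose nodes are linearly independent and all read out.

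## 1 Introduction

Reservoir computing (RC) learns a relation between time series by driving a fixed dynamical system and training a linear readout. Its standard model is the echo state network (ESN) [2]. Its standard performance index is the IPC [3, 4], which measures how well the readout reproduces a polynomial of the past inputs.

An IPC computed from finite data is typically positive even when its limit, the true IPC $C_0$, is zero. Earlier studies removed such values by thresholds [3, 4]. Saito [1] expanded the mean and the variance of the IPC in $1/T$ and noticed that the $1/T$ term of the variance disappears when $C_0=0$. This led to the proposal to treat a small IPC as zero when its variance does not decay as $1/T$. The proposal relies on the converse implication, which Ref. [1] explicitly leaves unproved. Later work has developed bias corrections [5, 6] and a test for comparing reservoirs [7], but we know of no result on the converse. The question also matters for error bars, because a Gaussian approximation at scale $T^{-1/2}$ needs a positive limiting variance.

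For rapidly mixing systems, a limiting variance is zero exactly when the summand telescopes [8, 9]. This criterion does not say whether a particular network telescopes. ESNs can approximate systems that do, so one might expect exceptional weights.

We show that there are none. For scalar i.i.d. input with a density and finite moments, our results are the following.

1. For every stationary ergodic ESN and every nonconstant polynomial target, $C_0>0$ implies that the variance is at least $c/T$ for some $c>0$ and all large $T$ (Theorem 1). Chaotic regimes are included. The theorem also covers gated networks and sinusoidal encodings, provided that the state has finite moments.
2. Under the echo state property, the leading fluctuation of one such IPC determines the trained output. For ESNs with input weights of distinct nonzero sizes and no unused nodes, it determines all weights up to permutations and signs (Theorem 2).
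3. Under exponentially fading memory, the variance is comparable to $C_0/T+1/T^2$, uniformly over zero-mean polynomial targets of bounded degree and delay (Theorem 3).
4. For stable linear reservoirs with centered bounded input and full readout, the converse is false in general. We find every delay at which it fails (Theorem 4).

The proof begins by conditioning on both ends of a block of time, as Peligrad [10] does for the central limit theorem (CLT). The main step is to differentiate with respect to the input while holding the reservoir states fixed. This is legitimate because the inputs are transcendental over the states, a fact in the spirit of Ax's theorem [11]. The recovery of weights from outputs in Theorem 2 follows Sussmann [12] and Albertini and Sontag [13]. The new part of that theorem is the recovery of the output from the fluctuation.

Section 2 fixes the setting. Section 3 proves the general theorems, Section 4 treats linear reservoirs, Legendre targets and NARMA10, and Section 5 concludes.

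## 2 Review of RC and the variance of the IPC

A reservoir with state $x_t\in\mathbb R^d$ and input $u_t\in\mathbb R$ evolves by $x_t=f(x_{t-1},u_t)$. The ESN is the case
$$x_t=\tanh(Wx_{t-1}+vu_t+c).\tag{1}$$
We always make the following assumption.

**(A)** The inputs $U_t$ are i.i.d. with a density. The process $(X_t,U_t)_{t\in\mathbb Z}$ is stationary and ergodic, has finite moments of all orders, and satisfies $X_t=f(X_{t-1},U_t)$. The inputs $(U_s)_{s>t}$ are independent of $(X_s,U_s)_{s\le t}$.

For such inputs, an ESN admits such a process whatever its weights, since a Feller chain on $[-1,1]^d$ has an ergodic invariant law.

The readout sees a vector $R_t$ consisting of the constant $1$ and some or all of the nodes, at least one. As in Ref. [1], we assume that $J=\mathbb E[R_tR_t^\top]$ is invertible. A *polynomial target* $\hat y_t$ is a fixed nonconstant polynomial in $U_t,\dots,U_{t-k}$. The training IPC is
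$$C_T=1-\frac{\min_w\sum_{t=1}^T(\hat y_t-w^\top R_t)^2}{\sum_{t=1}^T\hat y_t^2}\in[0,1],$$
with $C_T=0$ if the denominator vanishes. The test IPC $C'_{T,T'}$ evaluates the trained weights on the next $T'$ steps. We put
$$\mu_0=\mathbb E[\hat y_t^2],\qquad w_0=J^{-1}\mathbb E[R_t\hat y_t],\qquad p_t=w_0^\top R_t,\qquad C_0=\mathbb E[p_t^2]/\mu_0,$$
and call $p_t$ the trained output.

Both IPCs are smooth functions of the empirical second moments near their limits. Since $w_0$ minimizes the mean squared error, their linear parts are the time averages of $-\psi_t/\mu_0$ over the training and the test data, respectively, where
$$\psi_t=(\hat y_t-p_t)^2-(1-C_0)\hat y_t^2=C_0\hat y_t^2-2\hat y_tp_t+p_t^2,\qquad \mathbb E[\psi_t]=0.\tag{2}$$
The coefficient of $1/T$ in the variance formula of Ref. [1] is
$$\alpha=\mu_0^{-2}\sum_{t\in\mathbb Z}\mathrm{Cov}(\psi_0,\psi_t).\tag{3}$$
If $C_0=0$, then $w_0=0$, so $\psi_t=0$ and $\alpha=0$.

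Two stronger assumptions are used only where stated.

**(E)** *Echo state property.* $X_t$ is a measurable function of $(U_s)_{s\le t}$.

**(F)** *Exponentially fading memory.* The input has compact support $I$. The state and the target are continuous functions of the input history in $I^{\mathbb N}$. They change by at most $K\rho^n$, with $\rho<1$, when only inputs older than $n$ steps are changed.

Under (F), let $\varphi_t$ be a polynomial in the state and the target, and put $g_t=\sum_{j\ge1}\mathbb E[\varphi_{t+j}-\mathbb E\varphi_0\mid (U_s)_{s\le t}]$. The series converges uniformly and gives Gordin's decomposition [8],
$$\varphi_t-\mathbb E\varphi_0=m_t+g_{t-1}-g_t .$$
Here $m_t$ is a martingale difference, and both $m_t$ and $g_t$ are continuous functions of the history. Hence the empirical second moments satisfy the CLT, and their distance $\Delta_T$ from the limit satisfies $\mathbb E[\Delta_T^4]=O(T^{-2})$. Moreover,
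$$\Big|C_T-C_0+\frac1{\mu_0T}\sum_{t=1}^T\psi_t\Big|\le K'\Delta_T^2,$$
by Taylor's theorem for small $\Delta_T$ and by boundedness otherwise.

Thus, under (F), $\mathbb V[C_T]=\alpha/T+O(T^{-3/2})$. We have $\alpha=0$ exactly when the martingale part of $\psi_t$ vanishes. By continuity, this means that
$$\psi_t=g_{t-1}-g_t\quad\text{for every input sequence in } I.\tag{4}$$
In that case $\mathbb E[(C_T-C_0)^2]=O(T^{-2})$.

## 3 Evaluation of the variance of the IPC

### 3.1 Nonvanishing of the $1/T$ term

We call a reservoir *admissible* if, for some real $\lambda_1,\dots,\lambda_q$,
$$f(x,u)=F(x,e(u)),\qquad e(u)=(\tanh\lambda_iu,\ \cos\lambda_iu,\ \sin\lambda_iu)_{i=1}^q,$$
where $F$ is real analytic on an open set containing $\mathbb R^d\times[-1,1]^{3q}$. Every ESN is admissible, because
$$\tanh(a+vu)=\frac{\tanh a+\tanh vu}{1+\tanh a\,\tanh vu}.$$
The same identity covers logistic units, leaky ESNs, LSTMs and GRUs. Sinusoidal nonlinearities are also covered, as are finite quantum systems driven by a rotation $e^{-iuH}$ followed by a fixed channel. Two admissible reservoirs run side by side form an admissible reservoir.

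First, we reduce the problem to a block of fixed length. The process $Z_t=(X_t;U_t,\dots,U_{t-k})$ is a Markov chain in $\mathbb R^D$, where $D=d+k+1$. For a polynomial $\varphi$ on $\mathbb R^D$, set
$$S_n=\sum_{t=1}^n\varphi(Z_t),\qquad \sigma_n^2(\varphi)=\mathbb E\big[\mathbb V[S_n\mid Z_0,Z_n]\big].$$
We call $\varphi$ *degenerate* if $\sigma_n^2(\varphi)=0$ for every $n$.

**Lemma 1.** Let $\theta$ be a vector of polynomials, $M_T=T^{-1}\sum_{t=1}^T\theta(Z_t)$ and $M=\mathbb E[\theta(Z_0)]$. Let $N_T$ be a random vector determined by $(Z_t)_{t\le0}$ that converges in probability to a constant $N$. Let $H$ be measurable and of class $C^1$ near $(M,N)$, and put $a=\nabla_MH(M,N)$. Then, for every $n$,
$$\liminf_{T\to\infty}T\,\mathbb V[H(M_T,N_T)]\ge\sigma_n^2(a^\top\theta)/n,$$
where the variance may be infinite.

*Proof.* Let $m=\lfloor T/n\rfloor$. Condition on the $Z_t$ with $t\le0$, $t\ge mn$ or $t\in n\mathbb Z$. By the Markov property, the $m$ remaining blocks are conditionally independent, and the law of each depends only on its two endpoints. Draw a conditionally independent second copy of the blocks, and mark its statistics by a tilde.

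The vector $Y_T=\sqrt T(M_T-\tilde M_T)$ equals $T^{-1/2}\sum_{j\le m}\xi_j$. The $\xi_j$ are identically distributed, and they are conditionally independent and symmetric. Hence
$$\mathbb E|Y_T|^4\le3\,\mathbb E|\xi_1|^4,\qquad \mathbb E(a^\top Y_T)^2=\frac{2m}{T}\sigma_n^2(a^\top\theta).$$
Both $M_T$ and $\tilde M_T$ tend to $M$ in probability, so $\sqrt T(H-\tilde H)=a^\top Y_T+o_p(1)$. The variables $(a^\top Y_T)^2$ are uniformly integrable. Truncating the squares therefore gives
$$\liminf_{T\to\infty} T\,\mathbb E(H-\tilde H)^2\ge2\sigma_n^2(a^\top\theta)/n.$$
Finally, $\mathbb E(H-\tilde H)^2$ is twice the mean conditional variance of $H$, which is at most $2\,\mathbb V[H]$. ∎

Next, we separate the inputs from the states. Let $\mathcal A_n$ be the algebra of functions $H(e(u_1),\dots,e(u_n))$ on $\mathbb R^n$, with $H$ real analytic near $[-1,1]^{3qn}$. It is closed under partial derivatives, since $e'$ is a polynomial in $e$. For an admissible reservoir with a fixed initial state, the components of $x_1,\dots,x_n$ belong to $\mathcal A_n$.

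**Lemma 2.** If a finite sum $\sum_\beta a_\beta(u)u^\beta$ with $a_\beta\in\mathcal A_n$ vanishes identically, then every $a_\beta$ vanishes identically.

*Proof.* We may take all $\lambda_i>0$. Consider $n=1$ and a nonzero $a\in\mathcal A_1$. Substitute $\tanh\lambda_iu=(1-\varepsilon_i)/(1+\varepsilon_i)$, where $\varepsilon_i=e^{-2\lambda_iu}$. By compactness of the torus and Cauchy's estimates, for large $u$ we have
$$a(u)=\sum_{m\in\mathbb N_0^q}e^{-2(m\cdot\lambda)u}\,h_m(\lambda u \bmod 2\pi),$$
with continuous functions $h_m$ satisfying $|h_m|\le K^{1+|m|}$.

Only finitely many exponents $2m\cdot\lambda$ lie below any bound. Group the terms with equal exponents. Some group is nonzero, since $a$ is analytic and nonzero. The first such group gives
$$a(u)=e^{-\kappa u}\big(h(u)+o(1)\big)\qquad(u\to+\infty),$$
where $h$ is a nonzero almost periodic function.

Suppose that $\sum_ia_i(u)u^i\equiv0$ with some $a_i\not\equiv0$. Among the nonzero $a_i$ with the smallest $\kappa$, choose the one with the largest $i$. Multiplying the relation by $e^{\kappa u}u^{-i}$ shows that its function $h$ tends to $0$. This is impossible for a nonzero almost periodic function.

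For general $n$, apply this case to one variable at a time with the others fixed. ∎

By Lemma 2, each element of $\mathcal A_n[u]$ has a unique expression as a polynomial in $u$. We may therefore define the *frozen derivative*
$$\delta_t\sum_\beta a_\beta u^\beta=\sum_\beta a_\beta\,\frac{\partial u^\beta}{\partial u_t}.$$
It is $\mathcal A_n$-linear. It commutes with every ordinary partial derivative, because these preserve $\mathcal A_n$.

For a deterministic sequence $h=(h_s)$, put
$$\mathcal E_t(h)=\frac{\partial}{\partial h_t}\sum_{s=t}^{t+k}\varphi(X_s;h_s,\dots,h_{s-k}).\tag{5}$$
This is a polynomial in $h$ whose coefficients depend on the states. The next lemma is the main step.

**Lemma 3.** Let the reservoir be admissible and $\varphi$ degenerate. Then, almost surely, $\mathcal E_t(h)$ does not depend on $h$. Under (E), it equals a deterministic constant.

*Proof.* *Step 1: a differential identity.* Fix $n>2k$. Degeneracy gives a Borel function $g$ with $S_n=g(Z_0,Z_n)$ almost surely. Fix $Z_0=z$, and regard $S_n$ and $Z_n$ as analytic functions of $u\in\mathbb R^n$. For almost every $z$, the equality $S_n=g(z,Z_n)$ holds on a set $B$ of positive Lebesgue measure.

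Let $r\le D$ be the maximal rank of $dZ_n$. Choose $r$ components of $Z_n$ whose differentials have a wedge product $\omega\not\equiv0$. We claim that
$$dS_n\wedge\omega\equiv0.\tag{6}$$
Otherwise, this form is nonzero almost everywhere. Choose a point where it is nonzero and whose neighborhoods all meet $B$ in positive measure. Near this point, the $r$ components and $S_n$ are part of a coordinate system. By maximality of $r$, all of $Z_n$ is locally a function of those $r$ coordinates. Thus $B$ lies locally in a graph, which is null by Fubini's theorem. This contradiction proves Eq. (6).

*Step 2: freezing the states.* We have $S_n\in\mathcal A_n[u]$. The coefficients of $\omega$ lie in $\mathcal A_n$, because each component of $Z_n$ either belongs to $\mathcal A_n$ or is a coordinate $u_s$. Applying $\delta_t$ to the coefficients of Eq. (6) gives
$$dG_t\wedge\omega\equiv0,\qquad G_t=\delta_tS_n .$$
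Wherever $\omega\ne0$, all the $dG_t$ therefore lie in one space of dimension $r$. By continuity of minors,
$$\operatorname{rank}\,(\partial G_t/\partial u_s)_{t,s}\le D\quad\text{on all of }\mathbb R^n.\tag{7}$$
This bound does not depend on $n$. For $k<t\le n-k$, the function $G_t$ is $\mathcal E_t(h)$ evaluated at $h=u$.

*Step 3: stationarity.* Let $\Gamma_{t,j}$ be the ordinary derivative $\partial G_t/\partial u_{t-j}$ along the random trajectory. By the chain rule, it is a fixed function of finitely many states and inputs around time $t$. It thus defines a stationary process in $t$, which vanishes if $j<-k$.

Suppose that $\pi=\mathbb P(\Gamma_{t,j}\ne0)>0$ for some $j$, and take the least such $j$. Put $L=k+|j|$. The matrix
$$(\partial G_t/\partial u_{s-j})_{L<t,s\le n-L}$$
has entries $\Gamma_{t,\,t-s+j}$, so it is almost surely triangular with diagonal entries $\Gamma_{t,j}$. The rank of a triangular matrix is at least the number of its nonzero diagonal entries. Taking expectations in Eq. (7) gives $\pi(n-2L)\le D$, which is false for large $n$. Hence all the $\Gamma_{t,j}$ vanish almost surely.

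*Step 4: conclusion.* Let $k<t\le n-k$. For almost every $z$, the gradient of the analytic function $G_t$ vanishes on a set of positive measure, so $G_t$ is constant in $u$. By Lemma 2, the coefficients of the nonconstant monomials in Eq. (5) vanish. With stationarity, this proves the first assertion.

We have also shown that $\mathcal E_t(0)$ is a function of $Z_0$ for every $t>k$. Hence $\mathcal E_0(0)$ is a function of $Z_{-t}$ for every $t>k$. Under (E), it is constant by Kolmogorov's zero–one law. ∎

We can now answer the question of Ref. [1].

**Theorem 1.** Assume (A). For an admissible reservoir and a polynomial target with $C_0>0$,
$$\liminf_{T\to\infty}T\,\mathbb V[C_T]>0,\qquad \liminf_{T,T'\to\infty}T'\,\mathbb V[C'_{T,T'}]>0.$$
The same holds for the sum of the IPCs of finitely many polynomial targets, if at least one true IPC is positive. For any polynomial target for which Eq. (3) converges absolutely,
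$$\alpha=0\iff C_0=0 .$$

*Proof.* We treat a sum over targets $\hat y^j$. Its linear part is the time average of $-\varphi$, where $\varphi=\sum_j\psi^j/\mu_0^j$. Targets with $C_0^j=0$ contribute nothing to $\varphi$. Let $\ell\ge1$ be the largest degree among the others, and let $P^j_s(h)$ be the homogeneous part of degree $\ell$ of $\hat y^j(h_s,\dots,h_{s-k})$. For finitely supported $h$, define
$$Q(h)=\sum_{s\in\mathbb Z}\sum_j\frac{C_0^j}{\mu_0^j}P_s^j(h)^2 .$$

By Eq. (2), the terms of $\mathcal E_t(h)$ that involve the states have degree at most $\ell-1$ in $h$. The homogeneous part of degree $2\ell-1$ is therefore $\partial Q/\partial h_t$. If $\varphi$ were degenerate, Lemma 3 would give $\partial Q/\partial h_t\equiv0$ for every $t$, and so $Q\equiv Q(0)=0$. This is impossible, because $Q$ is a sum of squares that are not all zero.

Hence $\sigma_n^2(\varphi)>0$ for some $n$, and Lemma 1 gives the first bound. For the test IPC, shift time so that training ends at $0$, and apply Lemma 1 to the test data with the training moments in the role of $N_T$. Lemma 1 with a linear $H$ gives the statement about $\alpha$. ∎

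### 3.2 Comparison of reservoirs and small capacities

We first record a second consequence of Lemma 3.

**Lemma 4.** Let the reservoir be admissible and satisfy (E), and let $\hat y$ be a polynomial target. Let $\kappa\in\mathbb R$, and let $q_t$ and $q'_t$ be fixed polynomials in $X_t$. If $\kappa\hat y_t^2+\hat y_tq_t+q'_t$ is degenerate, then $\kappa=0$ and $q_t$ is almost surely constant.

*Proof.* The highest-degree argument of Theorem 1 gives $\kappa=0$. Then
$$\mathcal E_0(h)=\sum_{s=0}^kc_sq_s,\qquad c_s=\frac{\partial}{\partial h_0}\hat y(h_s,\dots,h_{s-k}).$$
Choose $h$ so that the $c_s$ are not all zero. By Lemma 3, this sum is constant. The spectral measure of $q_t-\mathbb Eq_t$ is therefore carried by the finitely many zeros of $\sum_sc_se^{is\theta}$, and its autocovariance is a finite trigonometric sum. The autocovariance also tends to zero, because $q_t$ is a stationary function of an i.i.d. sequence. Hence it vanishes identically. ∎

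Call a node of an ESN *used* if it has a nonzero weight in $w_0$, or if a directed path leads from it to such a node.

**Theorem 2.** Let two admissible reservoirs satisfy (A) and (E), with the same input sequence and the same polynomial target. If
$$\liminf_{T\to\infty}T\,\mathbb V[C_T-\tilde C_T]=0,$$
then $p_t=\tilde p_t$ almost surely.

Suppose in addition that both are ESNs, that all their nodes are used, and that in each network the $|v_i|$ are nonzero and distinct. Then the networks coincide up to a permutation and sign changes of the nodes.

*Proof.* Apply Lemma 1 to the joint reservoir. It shows that
$$\psi_t-\tilde\psi_t=(C_0-\tilde C_0)\hat y_t^2-2\hat y_t(p_t-\tilde p_t)+p_t^2-\tilde p_t^2$$
is degenerate. By Lemma 4, $p_t-\tilde p_t$ is constant. Both outputs have mean $\mathbb E[\hat y_t]$, so they are equal.

For the second assertion, change signs so that all input weights are positive. We use Sussmann's lemma [12]: the constant $1$ and the functions $u\mapsto\tanh(vu+a)$, for distinct pairs $(v,a)$ with $v>0$, are linearly independent.

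Consider an almost sure identity $\beta^\top X_t+b=\tilde\beta^\top\tilde X_t+\tilde b$. Given the past, it holds for all real values of $U_t$, by analyticity. The lemma gives $b=\tilde b$. It also matches each $i$ having $\beta_i\ne0$ with the unique $j$ having $\tilde v_j=v_i$, and conversely. For these pairs, $\tilde\beta_j=\beta_i$ and
$$(WX_{t-1}+c)_i=(\tilde W\tilde X_{t-1}+\tilde c)_j\quad\text{almost surely}.$$
This is again an identity of the same form. Starting from $p_t=\tilde p_t$ and following paths backwards, we match every node, bias and weight. ∎

The next theorem describes the passage between the two powers of $T$. Its proof is in the Appendix.

**Theorem 3.** Let an admissible reservoir satisfy (A) and (F). Let $\mathcal P$ be a finite-dimensional space of zero-mean polynomials in the inputs. There are $c,K,T_0>0$ such that, for every nonzero $\hat y\in\mathcal P$ and every $T\ge T_0$,
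$$c\Big(\frac{C_0}T+\frac1{T^2}\Big)\le\mathbb V[C_T]\le K\Big(\frac{C_0}T+\frac1{T^2}\Big).$$

### 3.3 Remarks on the theorems

First, Theorem 3 both justifies the test of Ref. [1] and gives its resolution. The variance has exact order $1/T^2$ when $C_0=0$ and exact order $1/T$ otherwise. The second behavior appears only once $T$ is of order $1/C_0$. Thus the test resolves capacities down to order $1/T$, the same order as the threshold of Ref. [3].

Secondly, extrapolation cannot remove the fluctuation. Consider an estimate $\sum_ic_iC_{T_i}$ from independent, sufficiently long runs, with fixed weights satisfying $\sum_ic_i=1$. In the setting of Theorem 1, its variance is at least $c\sum_ic_i^2/T_i\ge c/\sum_iT_i$.

Thirdly, some restriction on the target is necessary. Take a symmetric bounded input, $x_t=\tanh u_t$, and $\hat y_t=\rho\hat y_{t-1}+\tanh u_t$ with $0<\rho<1$. Then $p_t=x_t$, $C_0=1-\rho^2$ and $\psi_t=\rho^2(\hat y_{t-1}^2-\hat y_t^2)$, so $\alpha=0$.

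## 4 Examples

We treat analytically three families that parallel the simulations of Ref. [1].

### 4.1 A simple model: linear reservoirs

Let $x_t=Wx_{t-1}+vu_t$, where $W$ has spectral radius less than $1$. We assume that the input is bounded with mean zero, and that all $d$ nodes are read out and linearly independent. Then (F) holds. Define $b_j$ by
$$B(z)=\frac{\det(zI-W)}{\det(I-zW)}=\sum_{j\ge0}b_jz^j .$$

**Theorem 4.** Under these assumptions, the target $\hat y_t=U_{t-k}$ has
$$C_0=1-\sum_{j=0}^kb_j^2,\qquad \alpha=4\sum_{n=1}^k\Big(\sum_{j=0}^{k-n}b_jb_{j+n}\Big)^2 .$$
Hence $\mathbb V[C_T]=O(T^{-2})$ if and only if at most one of $b_0,\dots,b_k$ is nonzero. If $W$ is not nilpotent, this occurs at some delay with $0<C_0<1$.

*Proof.* We use the classical Hardy space description of linear filters, identifying $\sum_ja_jU_{t-j}$ with $\sum_ja_jz^j\in H^2$. By Cramer's rule and linear independence, the nodes span the functions $P(z)/\det(I-zW)$ with $\deg P<d$.

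The function $B$ is a Blaschke product of degree $d$, so $BH^2$ has codimension $d$. On the unit circle, $\bar BP/\det(I-zW)=P/\det(zI-W)$, which has only negative frequencies. The span of the nodes is therefore the orthogonal complement of $BH^2$. The residual $\hat y_t-p_t$ is the projection of $z^k$ onto $BH^2$, namely
$$B(z)\sum_{j=0}^kb_jz^{k-j}.$$
Since $|B|=1$ on the circle, its autocovariance at lag $n\ge0$ is $\mu_0\gamma_n$, where $\gamma_n=\sum_{j=0}^{k-n}b_jb_{j+n}$. In particular, $1-C_0=\gamma_0$.

Now $\psi_t$ is a quadratic form in the inputs with exponentially decaying coefficients. Shift each product in time so that its latest factor is $U_t$. This changes $\sum_{t=1}^T\psi_t$ by a bounded amount. The squares cancel, and $\psi_t$ becomes $2\sum_{n\ge1}\gamma_nU_tU_{t-n}$. These products are uncorrelated with variance $\mu_0^2$, which gives the formula for $\alpha$.

If $i<j$ are the first and last indices in $\{0,\dots,k\}$ with nonzero coefficients, then $\gamma_{j-i}=b_ib_j\ne0$. With Section 2, this proves the criterion. Finally, let $k$ be the algebraic multiplicity of the eigenvalue $0$ of $W$. Then $b_j=0$ for $j<k$, and $|b_k|$ is the product of the moduli of the nonzero eigenvalues. It lies in $(0,1)$ unless $W$ is nilpotent. ∎

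For example, take $W$ to be $\rho$ times a cyclic permutation, with $0<\rho<1$, as in Ref. [14]. Then $B=(z^d-\rho^d)/(1-\rho^dz^d)$. Every delay $k<d$ has capacity $1-\rho^{2d}$ and variance $O(T^{-2})$. For $\rho$ near $1$, the rule of Ref. [1] would set all $d$ of these positive capacities to zero.

### 4.2 Legendre polynomials

Let the input be uniform on $[-1,1]$. Theorem 1 applies to each nonconstant product of Legendre polynomials, and to finite sums of IPCs such as a truncated total capacity. For ESNs, it extends to combinations with arbitrary signs.

**Corollary 1.** Let an ESN satisfy (A) and (F), with every $v_i\ne0$. Take finitely many distinct nonconstant Legendre products $\hat y^j$. The rank of the matrix $\lim_{T\to\infty}T\,\mathrm{Cov}(C_T^i,C_T^j)$ equals the number of targets with $C_0^j>0$.

*Proof.* The limit exists by Section 2, and its rows with $C_0^j=0$ vanish. By Lemma 1, it suffices to show that if $\sum_j\theta_j\psi^j$ is degenerate, then $\theta_jp^j=0$ for all $j$.

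Each $p^j$ has mean zero. Subtracting from $\mathcal E_0(h)$ its expectation and using Lemma 3 gives
$$\sum_{j,s}\theta_j\,p^j_s\,\frac{\partial}{\partial h_0}\hat y^j(h_s,\dots,h_{s-k})\equiv0 .$$
Distinct Legendre products that involve $h_0$ have linearly independent derivatives in $h_0$. The coefficient of each such derivative therefore vanishes. It is a sum of terms $\theta_jp_s^j$ at distinct times $s$, and every $j$ occurs in some such sum.

Suppose that one of these sums has a nonzero term, and let $\beta^\top X_s+b$ be the latest. Given the past, this term does not depend on $U_s$. Apply Sussmann's lemma after grouping the nodes that agree up to sign as functions of $U_s$. It gives $\beta^\top X_s=0$ almost surely. The term has mean zero, so $b=0$ as well, a contradiction. ∎

Other activations can be treated under contraction. Replace tanh in Eq. (1) by a bounded real analytic function $\sigma$ with $\|W\|\sup|\sigma'|<1$. The state for a constant input $u$ is then bounded and analytic in $u\in\mathbb R$. If $\alpha=0$, Eq. (4) gives
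$$(\hat y(u)-p(u))^2=(1-C_0)\,\hat y(u)^2\tag{8}$$
on $[-1,1]$, and hence on $\mathbb R$. For a nonconstant Legendre product, $|\hat y(u)|\to\infty$ as $u\to\infty$, which forces $C_0=0$.

### 4.3 NARMA10

Following Ref. [1], let the input be uniform on $[0,0.2]$ and
$$\hat y_t=0.3\,\hat y_{t-1}+0.05\,\hat y_{t-1}\sum_{i=1}^{10}\hat y_{t-i}+1.5\,u_tu_{t-9}+0.1 .$$
The recursion preserves $[0,0.3]$. On this range, the sum of its partial derivatives with respect to the past outputs is at most $0.6$. Its stationary solution in this range therefore satisfies (F). It is not a polynomial target, so a separate argument is needed.

**Proposition 1.** For this task, every ESN satisfying (A) and (F) has $\alpha>0$.

*Proof.* We use Ax's theorem [11]: if $q\ge1$ power series $a_1,\dots,a_q$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(a_1,\dots,a_q,e^{a_1},\dots,e^{a_q})$ has transcendence degree at least $q+1$ over $\mathbb C$.

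We have $C_0>0$, because $\mathbb E[\hat y_t]>0$. Suppose that $\alpha=0$. Then Eq. (8) holds for every constant input in $[0,0.2]$. For one of the nonzero numbers $\kappa=1\pm\sqrt{1-C_0}$, we have $p(u)=\kappa\hat y(u)$ for uncountably many $u$. Write $\eta(x)$ for the trained output at state $x$ divided by $\kappa$. The real analytic set
$$x=\tanh(Wx+vu+c),\qquad \eta(x)^2-1.4\,\eta(x)+3u^2+0.2=0$$
thus contains points with uncountably many values of $u$. A real analytic set is a countable union of connected analytic manifolds [15], so this one contains an analytic arc on which $u$ is not constant.

On this arc, put $a=Wx+vu+c$. Let $q$ be the dimension of the $\mathbb Q$-span of its components modulo constants. The second equation shows that $x$ is not constant, so $q\ge1$. The field $\mathbb C(x)=\mathbb C(e^{2a})$ has transcendence degree at most $q$. The second equation also makes $u$, and hence $a$, algebraic over this field. This contradicts Ax's theorem applied to $q$ independent components of $2a$. ∎

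## 5 Summary

We determined whether a fast decay of the variance certifies a zero IPC. For admissible reservoirs and polynomial targets it does, for all weights and in every regime satisfying (A). For linear reservoirs it does not, and Theorem 4 lists the exceptional delays. The difference is that an admissible reservoir sees its input only through exponentials, so its state cannot cancel a polynomial in that input. The same principle shows that the fluctuation identifies the trained output under (E), and it gives the order of the variance for small capacities under (F).

Our lower bounds are qualitative, and the proofs give no explicit constant in terms of the weights. Finding such a constant, and treating discrete or correlated inputs, remain open.

## Appendix: Proof of Theorem 3

Normalize $\mu_0=1$, so that the targets range over a compact sphere in $\mathcal P$. Change the readout basis so that $J=I$. Put
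$$\beta=\mathbb E[\hat y_tR_t],\qquad \eta=\frac1T\sum_{t=1}^T\hat y_tR_t-\beta ,$$
so that $C_0=|\beta|^2$. Let $J_T$ and $\mu_T$ be the empirical versions of $J$ and $\mu_0$. Let $\Delta_T$ now refer to the second moments of $R_t$ and a basis of $\mathcal P$.

For small $\Delta_T$, we have $C_T=(\beta+\eta)^\top(\mu_TJ_T)^{-1}(\beta+\eta)$. Uniformly in the target, this gives
$$C_T-C_0=2\beta^\top\eta-\beta^\top(J_T-I)\beta-|\beta|^2(\mu_T-1)+|\eta|^2+O\big(|\beta|\Delta_T^2+\Delta_T^3\big).\tag{9}$$
The first three terms add up to $-T^{-1}\sum_t\psi_t$. Since $|C_T-C_0|\le1$, we obtain $|C_T-C_0|\le K(|\beta|\Delta_T+\Delta_T^2)$ for all values of $\Delta_T$. The upper bound follows from $\mathbb E[\Delta_T^4]=O(T^{-2})$.

For the lower bound, put $s=|\beta|+T^{-1/2}$. If the bound fails, there are lengths $T\to\infty$ and targets along which the variance of $V_T=\sqrt T(C_T-C_0)/s$ tends to $0$. Pass to a subsequence on which the targets converge to some $\hat y$ and
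$$\beta\to\beta_\infty,\qquad \beta/s\to a,\qquad T^{-1/2}/s\to\gamma,\qquad |a|+\gamma=1 .$$
It suffices to show that $V_T$ has a nonconstant limit in distribution.

If $\beta_\infty\ne0$, Eq. (9) and the CLT give a Gaussian limit with variance $\alpha/|\beta_\infty|^2$, where $\alpha$ belongs to $\hat y$. This is positive by Theorem 1.

If $\beta_\infty=0$, the limit is $2a^\top\Xi+\gamma|\Xi|^2$, where $\Xi$ is the Gaussian limit of $\sqrt T\eta$. For any vector $w$, the variance of $w^\top\Xi$ is the limiting variance of $T^{-1/2}\sum_t\hat y_t\,w^\top R_t$. By Lemmas 1 and 4, it is positive whenever $w^\top R_t$ is not constant. In particular $\Xi\not\equiv0$, so the limit is nonconstant if $\gamma>0$. If $\gamma=0$, then $a^\top R_t$ has second moment $1$, and it has mean zero because all the targets do. Hence $a^\top\Xi$ has positive variance. ∎
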